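# Large Deviation Methods for the Grid Size of Approximate Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fine a grid of mixed strategies must be if it is to contain an $\epsilon$-approximate Nash equilibrium of every game with $n$ players and $m$ actions. Babichenko, Barman and Peretz showed that multiples of $1/k$ suffice with $k$ of order $\ln(nm)/\epsilon^2$. For two-action games, they left open whether $k$ can be independent of $n$, or must grow like $\ln n$. We show that neither is the case: for every fixed $\epsilon<1/2$, the right order is $\sqrt{\ln n}$. More generally, for small $\epsilon$ and $n$ at least a fixed power of $1/\epsilon$, the optimal $k$ is within an absolute constant factor of

$$\min\left\{\sqrt{\frac{m\ln(nm)}{\epsilon^3}},\ \frac{\ln(nm)}{\epsilon^2}\right\}.$$

Our proofs treat mixed strategies as the input biases of a two-layer belief network, and exploit averaging behavior like that which Kearns and Saul used for inference in such networks.

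## 1 Introduction

The difficulty of computing exact Nash equilibria has prompted a search for approximate equilibria of a simple form. The most studied form is the *$k$-uniform* profile, in which every probability is a multiple of $1/k$. One line of work obtains such profiles by *sampling* from an exact equilibrium. It begins with Althöfer [2] and Lipton, Markakis and Mehta [12]. The dependence on the number of players was improved in [9], and then made logarithmic by Babichenko, Barman and Peretz [4, 5]. These authors asked whether, in two-action games, denominators depending only on $\epsilon$ are enough, or whether order $\ln n$ is needed. A bound independent of $n$ would make exhaustive search of the grid polynomial in the size of the payoff table.

A second line of work changes the question. Arieli and Babichenko [3] showed that a constant grid suffices if a small fraction of the players may be far from best responding. They also tied a related question to the Beck–Fiala conjecture. For the original question, as far as we know, no lower bound growing with $n$ and no upper bound below $\ln n$ had been proved.

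In this paper we close the gap from both sides. For two actions the answer is $\Theta(\sqrt{\ln n})$. The lower bound holds for every $\epsilon<1/2$, even if each player may choose her own denominator. We also determine the joint dependence on $n$, $m$ and $\epsilon$. In particular, sampling is optimal up to constants exactly when $m$ is at least of order $(\ln n)/\epsilon$.

Our lower bound has a parallel in the analysis of two-layer belief networks by Kearns and Saul [10]. They observed that, outside an event of small "throw-away" probability, all the weighted sums in a dense network lie near their means. The probabilities of the outputs can then be bounded in terms of the biases of the inputs. Our argument runs in the opposite direction. With $N$ inputs and about $2^N$ outputs, the probabilities of the outputs *determine* the biases, to an average accuracy of order $1/\sqrt N$. When the nodes are players, the outputs can be paid to display this information. An input player can then be rewarded according to her mixed strategy, although payoffs are functions of realized actions only. This lets us force her off the grid.

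The paper is organized as follows. Section 2 fixes terminology. Section 3 develops the probabilistic estimates, including an analogue of the bound of [10] for arbitrary payoff functions. Section 4 contains the matching upper and lower bounds. Section 5 evaluates the upper bound numerically, and Section 6 compares our methods with earlier ones.

## 2 Definitions and Preliminaries

A game has $n$ players, each with $m$ actions and a payoff function $u_i$ from action profiles to $[0,1]$. A mixed profile $p=(p_1,\ldots,p_n)$ gives each player a distribution over her actions, and the players randomize independently. For any function $f$ of the action profile, $f(p)$ denotes its expectation under $p$.

**Definition 1** *The **regret** of player $i$ at $p$ is $\max_a u_i(a,p_{-i})-u_i(p)$. The profile $p$ is an **$\epsilon$-equilibrium** if every regret is at most $\epsilon$. It is a **well-supported** $\epsilon$-equilibrium if every action played with positive probability earns within $\epsilon$ of that player's best action.*

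**Definition 2** *A profile is **$k$-uniform** if all its probabilities are multiples of $1/k$. The **grid size** $\kappa(n,m,\epsilon)$ is the least $k$ for which every game with $n$ players and $m$ actions has a $k$-uniform $\epsilon$-equilibrium.*

In lower bounds we may use games with fewer players or actions. Missing players can be supplied as dummies, and missing actions as copies of existing ones. Merging the copies preserves both regrets and $k$-uniformity.

We write $D(\nu\|\mu)$ for relative entropy. We use its convexity, its chain rule, and three standard inequalities:

$$\mathbf E_\nu g\le D(\nu\|\mu)+\ln \mathbf E_\mu e^{g}, \tag{1}$$

$$2(\mathbf E_\nu f-\mathbf E_\mu f)^2\le D(\nu\|\mu)\le\sum_a\frac{(\nu_a-\mu_a)^2}{\mu_a}. \tag{2}$$

Here $g$ is any real function and $f$ takes values in $[0,1]$. Throughout, we set

$$\Lambda=\ln\big(2n(m+1)\big).$$

## 3 Large Deviation Bounds

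We begin with the basic estimate of Kearns and Saul [10]; see [6] for a full proof. Let $\Phi(r)=(1-2r)/\ln\frac{1-r}{r}$, extended continuously to $[0,1]$. Then $\Phi\le 1/2$.

**Lemma 1** *Let $Y_l\in\{0,1\}$ be independent with means $r_l$. For all real weights $\theta_l$,*

$$\ln \mathbf E\exp\Big(\sum_l\theta_l(Y_l-r_l)\Big)\le\frac14\sum_l\theta_l^2\,\Phi(r_l).$$

*In particular, the average of $R$ independent bits differs from its mean by more than $t$ with probability at most $2e^{-2Rt^2}$.*

Expected payoffs are not weighted sums of the players' strategies. To control them, we measure how little a player's action reveals about the way her strategy was rounded.

**Definition 3** *A **rounding** of a distribution $p$ consists of a finite random seed $Y$, with law $\mu$, and a distribution $P=P(Y)$ with $\mathbf E_\mu P=p$. It has **contraction** $\eta$ if*

$$D(\mathbf E_\nu P\,\|\,p)\le\eta\, D(\nu\|\mu)$$

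*for every law $\nu$ of the seed.*

**Lemma 2** *Let $p$ be a distribution on $m$ actions.*

*(a) It has a $k$-uniform rounding, supported within the support of $p$, with contraction $1/k$.*

*(b) If every $p_a\ge\beta$, where $\beta\ge1/k$, it has a $k$-uniform rounding with contraction $2/(\beta k^2)$.*

**Proof:** For (a), let the seed consist of $k$ independent samples from $p$, and let $P$ be their empirical distribution. If $\nu$ has marginals $\nu_1,\ldots,\nu_k$, convexity and the chain rule give

$$D(\mathbf E_\nu P\|p)\le\frac1k\sum_l D(\nu_l\|p)\le\frac1k D(\nu\|\mu).$$

For (b), we round the cumulative sums $F_a=p_1+\cdots+p_a$ independently. For $1\le a<m$, let $r_a$ be the fractional part of $kF_a$, and let the $Y_a$ be independent bits with means $r_a$. Put

$$G_a=\frac{\lfloor kF_a\rfloor+Y_a}{k},\qquad G_0=0,\quad G_m=1,\qquad P_a=G_a-G_{a-1}.$$

Since $kp_a\ge1$, we have $kG_{a-1}\le\lfloor kF_{a-1}+1\rfloor\le\lfloor kF_a\rfloor\le kG_a$. Thus $P$ is a $k$-uniform distribution, and its mean is $p$.

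For any $\theta\in\mathbb R^m$,

$$\langle\theta,P-p\rangle=\frac1k\sum_{a<m}(\theta_a-\theta_{a+1})(Y_a-r_a).$$

Lemma 1 therefore gives $\ln\mathbf E_\mu e^{\langle\theta,P-p\rangle}\le\|\theta\|_2^2/(2k^2)$. Let $q=\mathbf E_\nu P$, and apply Equation (1) with $\theta=k^2(q-p)$. We obtain $\|q-p\|_2^2\le 2D(\nu\|\mu)/k^2$. Finally, $D(q\|p)\le\|q-p\|_2^2/\beta$ by Equation (2). □

The next theorem turns contraction into a large deviation bound that does not depend on the number of players. Its proof combines Marton's conditioning argument [13] with the tensorization of contraction coefficients, which goes back to Ahlswede and Gács [1].

**Theorem 3** *Let $P_1,\ldots,P_n$ be independent roundings of $p_1,\ldots,p_n$, each with contraction $\eta$. For every function $f$ from action profiles to $[0,1]$, and every $t>0$,*

$$\mathbf{Pr}\big[\,|f(P)-f(p)|\ge t\,\big]\le 2e^{-2t^2/\eta}.$$

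**Proof:** Let $Y_j$ be the seed of $P_j$, with law $\mu_j$. Given all the seeds, draw actions $X_j$ independently from the $P_j$. Let $A$ be the event $f(P)-f(p)\ge t$. Assume that $A$ has positive probability, and let $Q$ be the law of $(Y,X)$ conditioned on $A$.

The event $A$ depends only on the seeds, so conditioning on it does not change the law of $X$ given $Y$. Hence $\mathbf E_Qf(X)\ge f(p)+t$, and Equation (2) gives $D(Q_X\|p)\ge2t^2$.

Under $Q$, the action $X_j$ is conditionally independent of $X_{<j}$ given $Y_{<j}$. So the law of $X_j$ given $X_{<j}$ is a mixture of its laws given $Y_{<j}$. Using the chain rule, convexity, contraction, and the chain rule again,

$$\begin{aligned}
D(Q_X\|p)&=\sum_j\mathbf E_Q\,D(Q_{X_j|X_{<j}}\|p_j)\\
&\le\sum_j\mathbf E_Q\,D(Q_{X_j|Y_{<j}}\|p_j)\\
&\le\eta\sum_j\mathbf E_Q\,D(Q_{Y_j|Y_{<j}}\|\mu_j)=\eta\ln\frac1{\mathbf{Pr}[A]}.
\end{aligned}$$

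Thus $\mathbf{Pr}[A]\le e^{-2t^2/\eta}$. Applying this to $1-f$ bounds the other tail. □

Our last estimate says how far a threshold must be from the mean of a sum before the sum favors the correct side by a given margin.

**Lemma 4** *For each $\gamma\in(0,1/2)$ there is a constant $C_\gamma$ with the following property. Let $S$ be a sum of independent variables in $[-1,1]$, with variance $\sigma^2$, and let $0<\alpha\le1-\gamma$. If*

$$|\mathbf ES-t|\ge C_\gamma(\alpha\sigma+1),$$

*then with probability at least $(1+\alpha)/2$, the sum $S$ lies strictly on the same side of $t$ as $\mathbf ES$.*

**Proof:** Put $x=|\mathbf ES-t|$. If $x\ge\sigma\sqrt{2/\gamma}$, Chebyshev's inequality bounds the probability of failure by $\gamma/2\le(1-\alpha)/2$.

Otherwise, let $c$ be the standard normal density at $\sqrt{2/\gamma}$. The normal distribution function at $x/\sigma$ is at least $1/2+cx/\sigma$. By the Berry–Esseen theorem [15], the error of normal approximation is at most $\sigma^{-3}$ times the sum of the third absolute central moments. This is at most $2/\sigma$. The probability of success is therefore at least $1/2+(cx-2)/\sigma$, and $C_\gamma=2/c$ suffices. □

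## 4 Bounds on the Grid Size

This section proves our main result.

**Theorem 5** *There are absolute constants $c,\epsilon_0>0$ such that, for all $0<\epsilon\le\epsilon_0$, all $n\ge\epsilon^{-50}$ and all $m\ge2$,*

$$c\,\min\left\{\sqrt{\frac{m\Lambda}{\epsilon^3}},\frac{\Lambda}{\epsilon^2}\right\}\ \le\ \kappa(n,m,\epsilon)\ \le\ 1+\min\left\{\sqrt{\frac{32m\Lambda}{\epsilon^3}},\frac{8\Lambda}{\epsilon^2}\right\}.$$

Both bounds are governed by the same configuration, in which a player spreads a total probability of about $\epsilon$ over $m-1$ rare actions. For the upper bound, we spend regret $\epsilon/2$ to ensure that no action is much rarer than this, and then round. For the lower bound, we build a game that drives the players toward such probabilities, with targets halfway between grid points.

We proceed in four steps. Section 4.1 proves the upper bound. Section 4.2 constructs a family of two-layer networks whose outputs reveal the biases of their inputs. Section 4.3 chooses the parameters of this family to obtain the lower bound. Section 4.4 gives two further results for two-action games.

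### 4.1 An Upper Bound by Rounding

**Theorem 6** *Let $0<\epsilon\le1$. Every game with $n$ players and $m$ actions has a $k$-uniform $\epsilon$-equilibrium for every integer*

$$k>\min\Big\{\sqrt{32m\Lambda/\epsilon^3},\ 8\Lambda/\epsilon^2\Big\}.$$

The second term is the sampling bound of [4], in a slightly cleaner form. The first term is new. It comes from the contraction of order $1/k^2$ in Lemma 2(b), compared with $1/k$ for sampling.

**Proof:** Following Selten [14], perturb the game so that each player's choice is replaced by a uniformly random action with probability $\epsilon/2$. Take a Nash equilibrium of the perturbed game, and let $p$ be the resulting profile of distributions of realized actions. Every $p_{ia}$ is at least $\beta=\epsilon/(2m)$. In the original game, each player puts probability at least $1-\epsilon/2$ on best responses to $p_{-i}$. Her regret is thus at most $\epsilon/2$.

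Round the $p_i$ independently with contraction $\eta$. The result is an $\epsilon$-equilibrium if each of the $n(m+1)$ quantities $u_i(p)$ and $u_i(a,p_{-i})$ moves by less than $\epsilon/4$. By Theorem 3 and the union bound, this fails with probability at most $e^{\Lambda-\epsilon^2/(8\eta)}$. It therefore suffices that

$$\eta<\frac{\epsilon^2}{8\Lambda}. \tag{3}$$

If $k>8\Lambda/\epsilon^2$, Lemma 2(a) gives Equation (3). Otherwise $k\le8\Lambda/\epsilon^2$ and $k^2>32m\Lambda/\epsilon^3$. Dividing these inequalities gives $k>4m/\epsilon$, so $\beta\ge1/k$. Lemma 2(b) now provides $\eta=4m/(\epsilon k^2)$, which satisfies Equation (3). □

### 4.2 A Parametric Family of Networks

Consider $N$ *input players*, each with actions $0,1,\ldots,d$. In the rest of Section 4, when discussing input players, we identify their strategies with the vector

$$p=(p_{ja})_{1\le j\le N,\ 1\le a\le d}\in[0,1]^{Nd}.$$

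We write $V=\sum_j(1-p_{j0})$ for the expected number of inputs with a nonzero action.

**Theorem 7** *For each $\gamma\in(0,1/2)$ there is a constant $C$ such that the following holds whenever $0<\epsilon\le1/2-\gamma$ and $b$ divides $N$. One can add at most $C2^b(Nd)^6$ two-action **output players**, with payoffs in $\{0,1\}$, and define a function $\hat p\in[0,1]^{Nd}$ of their actions alone, so that*

$$\mathbf E\|\hat p-p\|_1\le C\sqrt{\frac{Nd}{b}}\,\big(\epsilon\sqrt V+1\big) \tag{4}$$

*in every mixed profile in which all output players have regret at most $\epsilon$.*

Before the proof, we comment on the form of this bound. First, $\hat p$ estimates the inputs' *probabilities*, from a single play of the game. This is possible because an output player responds to the distribution of her parents rather than to their realized actions. Second, $b$ controls a trade-off: the number of players grows like $2^b$, while the error falls like $1/\sqrt b$. This is the source of $\sqrt{\ln n}$. Third, the error is smaller when the inputs are strongly biased toward 0, which will give the correct power of $\epsilon$.

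The weights of the network come from a standard fourth moment argument [7].

**Lemma 8** *For all positive integers $b$ and $h$, there is a set $W\subseteq\{-1,1\}^{bh}$ with $|W|\le2^b(2h)^4$ such that, for all $v\in\mathbb R^{bh}$,*

$$\max_{w\in W}\langle w,v\rangle\ge\frac{\|v\|_1}{\sqrt{3h}}.$$

**Proof:** Take a field of characteristic two whose size is between $h$ and $2h$. Evaluate a uniformly random polynomial of degree at most three at $h$ distinct points, and map the values to signs by a balanced function. This gives a vector $\xi$ of four-wise independent uniform signs, with at most $(2h)^4$ possible values.

For $u\in\mathbb R^h$, the variable $Z=\langle\xi,u\rangle$ has $\mathbf EZ^2=\|u\|_2^2$ and $\mathbf EZ^4\le3\|u\|_2^4$. Hölder's inequality gives $\mathbf EZ^2\le(\mathbf E|Z|)^{2/3}(\mathbf EZ^4)^{1/3}$. Hence

$$\mathbf E|Z|\ge\|u\|_2/\sqrt3\ge\|u\|_1/\sqrt{3h}.$$

Let $W$ consist of all vectors $(s_1\xi,\ldots,s_b\xi)$, for all possible $\xi$ and all signs $s_l$. Split $v$ into blocks $v^1,\ldots,v^b$ of length $h$. Then $\max_w\langle w,v\rangle=\max_\xi\sum_l|\langle\xi,v^l\rangle|$. This is at least its expectation over $\xi$, which proves the lemma. □

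We can now prove Theorem 7.

**Proof:** Take $W$ from Lemma 8 with $h=Nd/b$, indexing coordinates by pairs $(j,a)$ with $a\ge1$. Set $w_{j0}=0$. If $X_j$ is the action of input $j$, define the weighted sums

$$S_w=\sum_{j=1}^N w_{jX_j},\qquad w\in W.$$

The sum $S_w$ has mean $\langle w,p\rangle$ and variance at most $V$.

Let $R$ be the least odd integer with $R\ge2\gamma^{-2}\ln(4N^2d|W|)$. For each $w\in W$ and each half-integer $t\in(-N,N)$, create a *group* of $R$ output players. Each member earns 1 if her action equals $\mathbf 1[S_w>t]$, and 0 otherwise. There are $2N|W|$ groups and $R=O_\gamma(Nd)$, so the number of outputs is as claimed.

Define

$$\hat S_w=-N+\#\{t:\text{a majority of group }(w,t)\text{ plays }1\}.$$

Let $\hat p$ minimize $\max_w|\hat S_w-\langle w,q\rangle|$ over $q\in[0,1]^{Nd}$, with ties broken by a fixed rule.

Now fix a profile in which all outputs have regret at most $\epsilon$. Put $\alpha=2\epsilon/(1-\gamma)$. Then $\alpha\le4\epsilon$, and $\alpha\le1-\gamma$ because $2\epsilon\le(1-\gamma)^2$. Let $\rho=C_\gamma(\alpha\sqrt V+1)$. Call group $(w,t)$ *decisive* if $|\langle w,p\rangle-t|\ge\rho$, and call $\mathbf 1[\langle w,p\rangle>t]$ its *correct* action.

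By Lemma 4, in a decisive group the correct action earns at least $\alpha$ more than the other action. Each member therefore errs with probability at most $\epsilon/\alpha=(1-\gamma)/2$. The members randomize independently, so by Lemma 1 their majority errs with probability at most $2e^{-R\gamma^2/2}$. The probability that some decisive majority errs is at most

$$4N|W|\,e^{-R\gamma^2/2}\le\frac1{Nd}.$$

This is our throw-away probability. On that event we use only $\|\hat p-p\|_1\le Nd$, so it contributes at most 1 to the expectation.

On the complementary event, every group with $t\le\langle w,p\rangle-\rho$ is counted in $\hat S_w$, and no group with $t\ge\langle w,p\rangle+\rho$ is counted. Hence $|\hat S_w-\langle w,p\rangle|\le\rho+1$ for all $w$. By minimality, the same holds with $\hat p$ in place of $p$. Lemma 8 then gives

$$\|\hat p-p\|_1\le2\sqrt{3h}\,(\rho+1).$$

Adding the two contributions yields Equation (4). □

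### 4.3 Rates of Growth

We now feed the estimate $\hat p$ back into the payoffs of the inputs.

**Theorem 9** *There is an absolute constant $c_1\in(0,1]$ with the following property. Let $0<\epsilon\le1/100$, and let $b,d,k$ be positive integers with*

$$d\le\frac b\epsilon,\qquad\frac d\epsilon\le k<c_1\sqrt{\frac{db}{\epsilon^3}}.$$

*Then some game with $O(2^bb^{12}\epsilon^{-24})$ players, each with at most $d+1$ actions, has no $k$-uniform $\epsilon$-equilibrium.*

The game pays for an action when it appears to be played less often than a target $\tau$. An input can have small regret only if the outputs are often wrong about which side of $\tau$ her probabilities lie on. On the grid these probabilities stay away from $\tau$, and Theorem 7 does not allow so many mistakes.

**Proof:** Let $N=b\lceil\epsilon^{-3}\rceil$, and apply Theorem 7 with $\gamma=1/4$. Since $Nd\le2b^2\epsilon^{-4}$, the number of players is as stated.

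The interval $(8\epsilon/d,\,9\epsilon/d\,]$ has length at least $1/k$, so it contains an odd multiple $\tau$ of $1/(2k)$. Input $j$ earns $1/2$ for action 0, and $\mathbf 1[\hat p_{ja}<\tau]$ for action $a\ge1$.

Suppose there is a $k$-uniform $\epsilon$-equilibrium. Then $|p_{ja}-\tau|\ge1/(2k)$ for all $j$ and all $a\ge1$. Fix $j$, and let

$$\delta_j=\sum_{a\ge1}\mathbf E|\hat p_{ja}-p_{ja}|.$$

Call an action $a\ge1$ *blurred* if $\mathbf 1[\hat p_{ja}<\tau]$ differs from $\mathbf 1[p_{ja}<\tau]$ with probability more than $1/4$. Call any other action $a\ge1$ *high* if $p_{ja}>\tau$, and *low* if $p_{ja}<\tau$. When the two indicators differ, $|\hat p_{ja}-p_{ja}|\ge|p_{ja}-\tau|$. Therefore

$$\sum_{a\text{ blurred}}|p_{ja}-\tau|\le4\delta_j. \tag{5}$$

A high action earns at most $1/4$ in expectation, while action 0 earns $1/2$. So the high actions have total probability at most $4\epsilon$. There are thus at most $4\epsilon/\tau<d/2$ of them. Moreover, by Equation (5),

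$$1-p_{j0}\le4\epsilon+d\tau+4\delta_j\le13\epsilon+4\delta_j. \tag{6}$$

We claim that

$$\delta_j\ge\frac{d}{16k}. \tag{7}$$

If there is no low action, more than $d/2$ actions are blurred, and the claim follows from Equation (5). If there is a low action, it earns at least $3/4$, which forces $p_{j0}\le4\epsilon$. Equation (6) then gives $4\delta_j\ge1-17\epsilon\ge1/2$. This also implies the claim, since $d/k\le\epsilon$.

Let $\delta$ be the average of the $\delta_j$. By Equation (6), $V\le N(13\epsilon+4\delta)$. Substitute this into Equation (4), divide by $N$, and use $N^{-1/2}\le\epsilon^{3/2}$:

$$\delta\le5C\sqrt{\frac{d\epsilon^3}{b}}+2C\epsilon\sqrt{\frac{d\delta}{b}}
\le5C\sqrt{\frac{d\epsilon^3}{b}}+\frac\delta2+\frac{2C^2d\epsilon^2}{b}.$$

Since $d\le b/\epsilon$, we have $d\epsilon^2/b\le\sqrt{d\epsilon^3/b}$. Hence

$$\delta\le(10C+4C^2)\sqrt{d\epsilon^3/b}.$$

Together with Equation (7), this gives $k\ge c_1\sqrt{db/\epsilon^3}$ for $c_1=\min\{1,\,(160C+64C^2)^{-1}\}$, a contradiction. □

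It remains to choose $b$ and $d$.

**Proof of Theorem 5:** The upper bound is Theorem 6. For the lower bound, take $\epsilon_0\le\min\{1/100,\,c_1^2/9\}$ sufficiently small.

Suppose first that $m\le n$. Put

$$b=\Big\lfloor\tfrac12\log_2n\Big\rfloor,\qquad d=\min\Big\{m-1,\Big\lfloor\frac{c_1^2b}{9\epsilon}\Big\rfloor\Big\},\qquad K=\frac{c_1}3\sqrt{\frac{db}{\epsilon^3}}.$$

Then $1\le d\le b/\epsilon$ and $K\ge d/\epsilon$. Every positive integer $k\le K$ has a multiple $k'\in[K,2K]$, and a $k$-uniform profile is also $k'$-uniform. Theorem 9 applies to $k'$. Since $n\ge\epsilon^{-50}$, its game has $O(b^{12}n^{0.98})$ players. This is at most $n$ when $\epsilon_0$ is small, because $n$ is then large. Thus $\kappa>K$. Finally, $b=\Theta(\Lambda)$ and $d=\Theta(\min\{m,\Lambda/\epsilon\})$, so $K$ has the required order.

If $m>n$, two players suffice. The bound needed here is known [2, 11], but Lemma 8 gives a short proof. Take $b=\lfloor\frac12\log_2m\rfloor$ and $h=\lfloor1/(200\epsilon^2)\rfloor$. The first player chooses a coordinate $a\in\{1,\ldots,bh\}$, and the second chooses $w\in W$. Each has at most $m$ actions. Let $\bar w$ be the average coordinate of $w$. The second player earns $\frac12+\frac14(w_a-\bar w)$, and the first earns one minus this amount.

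By playing the uniform distribution $u$, the first player holds her opponent to $1/2$. So in an $\epsilon$-equilibrium the second player earns at most $1/2+\epsilon$, and his best action earns at most $1/2+2\epsilon$. If $k\le bh/2$, any $k$-uniform strategy $q$ of the first player omits at least half the coordinates, so $\|q-u\|_1\ge1$. By Lemma 8, the second player's best action then earns at least

$$\frac12+\frac1{4\sqrt{3h}}>\frac12+2\epsilon.$$

Hence $\kappa>bh/2=\Omega(\Lambda/\epsilon^2)$. □

### 4.4 Two-Action Games

With two actions, the profile in which everyone tosses a fair coin is always a $1/2$-equilibrium. Our next result shows that every fixed improvement on this requires unbounded denominators.

**Theorem 10** *For every $\epsilon\in(0,1/2)$ there is a constant $A$ such that, for all large $n$, some two-action game with $n$ players has the following property. In each of its $\epsilon$-equilibria, some player uses a probability strictly between $1/2$ and $1/2+A/\sqrt{\ln n}$.*

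A fraction with denominator $r$ that exceeds $1/2$ does so by at least $1/(2r)$. The probability in the theorem is therefore irrational, or has denominator greater than $\sqrt{\ln n}/(2A)$. With Theorem 6, this gives

$$\kappa(n,2,\epsilon)=\Theta_\epsilon\big(\sqrt{\ln n}\big)\qquad\text{for every }0<\epsilon<1/2.$$

The same order holds if the players may use different denominators.

**Proof:** Apply Theorem 7 with $\gamma=1/2-\epsilon$, $d=1$ and $N=b=\lfloor\frac12\log_2n\rfloor$. For large $n$ there are at most $n$ players. Put

$$\Delta=\frac{5C}{\gamma\sqrt N},\qquad\tau=\frac12+\Delta,$$

and assume $n$ is large enough that $\Delta\le\gamma/2$. Write $p_j$ for $p_{j1}$. Input $j$ earns 1 if her action equals $\mathbf 1[\hat p_j<\tau]$, and 0 otherwise.

In an $\epsilon$-equilibrium, let $q_j$ be the probability that $\mathbf 1[\hat p_j<\tau]\ne\mathbf 1[p_j<\tau]$. The action $\mathbf 1[p_j<\tau]$ earns $1-q_j$. The other action earns $q_j$, and is played with probability at least $1-\tau\ge(1-\gamma)/2$. Hence

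$$1-2q_j\le\frac{2\epsilon}{1-\gamma}\le1-\gamma,$$

so $q_j\ge\gamma/2$. Since $V\le N$, Equation (4) gives

$$\frac\gamma2\sum_j|p_j-\tau|\le\mathbf E\|\hat p-p\|_1\le2C\sqrt N.$$

Some $j$ therefore has $|p_j-\tau|<\Delta$, that is, $1/2<p_j<1/2+2\Delta$. □

The improvement in Theorem 6 relied on playing poor actions with small probability. When this is forbidden, sampling is optimal already for two actions.

**Theorem 11** *For sufficiently small $\epsilon$ and all $n\ge\epsilon^{-50}$, the least $k$ for which every two-action game with $n$ players has a $k$-uniform well-supported $\epsilon$-equilibrium is $\Theta(\epsilon^{-2}\ln n)$.*

**Proof:** For the upper bound, round an exact equilibrium by Lemma 2(a), with $k>8\Lambda/\epsilon^2$. As in Theorem 6, with positive probability every action's payoff moves by less than $\epsilon/4$. Supports do not grow, so the result is well-supported.

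For the lower bound, apply Theorem 7 with $\gamma=1/4$, $d=1$, $b=\lfloor\frac12\log_2n\rfloor$ and $N=b\lceil\epsilon^{-4}\rceil$. There are $O(b^6n^{0.98})\le n$ players. Give the inputs the payoffs used in Theorem 10, now with $\tau=1/(2k)$.

Consider a $k$-uniform well-supported $\epsilon$-equilibrium. With $q_j$ as before, the action earning $q_j$ has positive probability. Thus $1-2q_j\le\epsilon$, and $q_j\ge1/4$. Let $\Delta$ be the average of the $|p_j-\tau|$. Then $\Delta\ge\tau$ and $V\le N(\tau+\Delta)\le2N\Delta$. Equation (4), with $N\ge b\epsilon^{-4}$, gives

$$\frac\Delta4\le C\left(\epsilon\sqrt{\frac{2\Delta}b}+\frac{\epsilon^2}b\right).$$

It follows that $\Delta=O(\epsilon^2/b)$. Hence $k\ge1/(2\Delta)=\Omega(\epsilon^{-2}\ln n)$. □

## 5 A Numerical Illustration

The constants in Theorem 6 are explicit. For $m=2$ and $\epsilon=0.1$, the table shows the least $k$ certified by each of its two terms.

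| Players | Sampling | Rounding cumulative sums |
|---|---|---|
| $10^3$ | 6,960 | 747 |
| $10^6$ | 12,486 | 1,000 |
| $10^9$ | 18,013 | 1,201 |

The new guarantee is better by a factor of about nine at a thousand players, and the ratio grows like $\sqrt{\ln n}$.

## 6 Discussion

Like the earlier work on sampling [2, 4, 9, 12], our upper bound perturbs an equilibrium at random and applies a union bound. For empirical distributions, Theorem 3 is a version of the concentration inequality in [4]. The gain comes from moving away from the boundary of the simplex first, and then rounding only to nearby grid points.

The lower bound also has antecedents. Testing a distribution against exponentially many subsets appears in Althöfer's example [2], and the link between grid size and discrepancy is due to Arieli and Babichenko [3]. Chen, Cheng and Tang [8] replaced players by groups and took majorities in order to relate approximate and well-supported equilibria. What we add is the decoder of Theorem 7 and its feedback to the inputs. These constrain *every* approximate equilibrium, whether or not it lies near an exact one.

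Our lower bound resembles the analysis of Kearns and Saul [10] in its scheme of argument. We describe the outputs of a dense network through the means of its weighted sums, and charge all exceptions to one throw-away event. From their function $\Phi$ we need only the bound $\Phi\le1/2$, at which point Lemma 1 is Hoeffding's.

The results have some limitations. We have not optimized the exponent 50 in Theorem 5. Some polynomial condition is necessary, since rounding to the nearest grid point shows that $\kappa(n,2,\epsilon)\le\lceil n/\epsilon\rceil$. Also, only a small fraction of the players in our games are forced off the grid, as must be the case by the theorem of [3] on weak equilibria. Our lower bounds therefore rule out polynomial-time exhaustive search of a common grid, but they do not limit other algorithms.
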